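\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\crawl}{\textsc{CRaWl}}
\newcommand{\CX}{\mathcal X}
\newcommand{\F}{\mathbb F_2}
\newcommand{\TV}{\operatorname{dist}_{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{How Wide Must the Window Be?\\ Near-Optimal Separations between Random Walk Features\\ and the Weisfeiler Leman Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph learning architecture \crawl{} reads random walks through a sliding window. T\"onshoff, Ritzert, Wolf, and Grohe proved that its features are incomparable with the Weisfeiler Leman (WL) hierarchy on graphs of maximum degree $3$: window size and walk length $O(k^2)$ can beat $k$-WL, while $1$-WL can beat window size and walk length $O(n)$. We strengthen both directions. A single walk with window size and length $O(k)$ can beat $k$-WL, and this is optimal. Conversely, $1$-WL can beat window size $o(n^2/\log n)$, even with polynomially many walks of any polynomial length. More generally, the window size needed to match $r$ rounds of $1$-WL is $nr$ up to logarithmic factors, for all $7\log\log n\le r\le n$. For uniform walks it drops to $O(\log n)$ when $r\le\log\log n$.
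\end{abstract}

\section{Introduction}

Random walks are an established alternative to message passing in graph learning. A prominent example is \crawl{} \citep{crawl}, which samples walks, records the equalities and adjacencies among nodes that are at most $s$ steps apart on a walk, and processes these records with a convolutional network. The main theorem of \citet{crawl} says that these features are incomparable with the Weisfeiler Leman algorithm, and hence with graph neural networks (GNNs). On graphs of maximum degree $3$, window size and walk length $O(k^2)$ separate some pairs that $k$-WL does not, and $1$-WL separates some pairs of order $n$ that window size and walk length $O(n)$ do not.

This theorem leaves the role of the window open. Its first half waits for a walk to cover the whole graph. For uniform walks, its second half rests on the walks being short, and the authors expect that long walks separate their example even with a constant window. In addition, a GNN needs $\Omega(n)$ layers for that example.

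We determine the window size needed in both directions, up to a constant factor in the first and up to logarithmic factors in the second. Escaping $k$-WL takes window size $\Theta(k)$, and one walk of that length is enough. Matching a GNN with $r$ layers takes window size roughly $nr$, however long the walks are within polynomial bounds. In particular, a GNN with only $O(\log\log n)$ layers can detect differences that are hidden from windows of size $n/\log n$.

\subsection{Related Work}

The correspondence between GNNs and WL is due to \citet{morris} and \citet{xu}. \citet{cfi} constructed cubic graphs of order $O(k)$ that defeat $k$-WL, and both of our constructions use their parity gadget.

Most expressiveness results for walk-based models assume that node identities are remembered along the entire walk. In this setting, \citet{micali} reconstruct balls from distributions of anonymous walks, \citet{kim} prove universality for walks longer than the cover time, and \citet{chen} prove injectivity at length $4n^3$. \citet{wander} obtain universality with shorter walks and sufficiently many samples, by pooling walks into nodes. We are not aware of an earlier lower bound on the window size that applies to long uniform walks on graphs separated by $1$-WL.

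Running the covering argument of \citet{crawl} on expanders would give walk length $O(k\log k)$. It cannot give $O(k)$ with few samples, because covering a graph in linear time is exponentially unlikely \citep{bgm,dk}. We instead use graphs that remain different after a constant fraction of their nodes is removed. The idea of obtaining such pairs from random linear systems is due to \citet{owwz}, and \citet{ad} developed it for counting logic. The local consistency argument goes back to \citet{grigoriev} and \citet{schoenebeck}. What we add here is a version of degree $3$ in which a short walk finds an efficiently checkable certificate.

\section{Method}\label{sec:method}

We recall the part of \crawl{} that matters for the analysis. Graphs are finite, simple, and unlabeled, and they have no isolated nodes. A random walk $W=(w_0,\dots,w_\ell)$ starts at a uniformly random node. A \emph{uniform} walk moves to a uniformly random neighbor. A \emph{non-backtracking} walk excludes the previous node from this choice, unless it is the only neighbor.

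The \emph{feature matrix} of $W$ with window size $s$ records, for all $i<j\le i+s$, whether $w_i=w_j$ and whether $w_iw_j$ is an edge. We write $\CX(G)$ for its distribution on a graph $G$. A run of \crawl{} with sample size $m$ draws $m$ independent feature matrices. If $s\ge\ell$, the matrix determines the subgraph induced by the visited nodes, and a single convolutional filter sees all of it. As in \citet{crawl}, filters may be arbitrary multilayer perceptrons.

It is convenient to regard a walk as a Markov chain on \emph{arcs}, that is, on directed edges. For both strategies the transition matrix $P$ is doubly stochastic. In graphs of maximum degree $3$, its positive entries are at least $1/3$.

\section{Expressiveness}

Two effects drive our results. A walk need not see all of a graph if evidence is spread throughout it. On the other hand, a walk that lingers in one part of a graph for more than $s$ steps loses track of the nodes it saw elsewhere, whereas message passing is not slowed down by such parts.

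\begin{theorem}\label{thm:main}
Unless stated otherwise, the following hold for both walk strategies.
\begin{enumerate}
\item[(1)] For every $k\ge1$ there are connected graphs of maximum degree $3$ that $k$-WL does not distinguish, but that \crawl{} distinguishes from a single walk, with window size and walk length $O(k)$ and error probability at most $2^{-k}$. A window of size at most $k$ never distinguishes more than $k$-WL.
\item[(2)] Let $7\log\log n\le r(n)\le n$. There are connected graphs of maximum degree $3$ and equal order $\Theta(n)$ that $1$-WL distinguishes in $r$ rounds, but that are indistinguishable by \crawl{} with window size $o(nr/\log n)$ and polynomial walk length and sample size. For window sizes below $\lfloor r/2\rfloor$, they are indistinguishable for all walk lengths and sample sizes.
\item[(3)] Suppose that $1$-WL distinguishes two graphs of order $n$ and maximum degree $3$ in $r\le n$ rounds. Then polynomially many feature matrices with window size $O(nr\log n)$ and polynomial walk length distinguish them. If $r\le\log\log n$ and the walks are uniform, window size and walk length $O(\log n)$ suffice.
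\end{enumerate}
\end{theorem}

For $r=n$, assertion (2) raises the window size in the theorem of \citet{crawl} from $O(n)$ to $o(n^2/\log n)$, and the walk length from $O(n)$ to any polynomial. Assertion (3) shows that the window size in (2) is optimal up to a factor $O(\log^2n)$. It also shows that, for uniform walks, the smallest depth in (2) is optimal up to a constant factor.

\paragraph{Notation}
Logarithms are binary. By $1$-WL we mean color refinement, started from the constant coloring. Its first $r$ rounds can be simulated by a GNN with $r$ layers \citep{morris,xu}. The color of $v$ after $r$ rounds is determined by the \emph{unfolding tree} $T_v$, whose nodes are the walks from $v$ of length at most $r$ that never immediately reverse an edge.

For general $k$ we use the bijective game with $k+1$ pairs of pebbles. In each round Spoiler picks up a pair, Duplicator names a bijection $f\colon V(G)\to V(H)$, and Spoiler places the pair on some $v$ and $f(v)$. Duplicator wins if the pebbles always define a partial isomorphism. She has a winning strategy if and only if $k$-WL does not distinguish $G$ and $H$ \citep{cfi,hella}.

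\paragraph{Distinguishing Graphs}
We work in the formal model of \citet{crawl}, which compares feature distributions in total variation distance. Two families $G_n,H_n$ are \emph{indistinguishable} with parameters $s(n),\ell(n),m(n)$ if
\[
m(n)\cdot\TV(\CX(G_n),\CX(H_n))\longrightarrow0 .
\]
This implies indistinguishability in their sense, and it means that every test on the $m$ matrices has vanishing advantage. Conversely, at distance $\varepsilon$, counting the occurrences of a suitable event in $O(\varepsilon^{-2})$ samples distinguishes the graphs with probability $2/3$.

All our lower bounds concern this model. We make no claim about additional information that a deep network may gain by pooling different walks at the same node; see \citet{wander} for this effect in a related architecture.

We begin with the lower bound in (1), which follows from a routine pebbling argument.

\begin{theorem}\label{thm:small}
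If $k$-WL does not distinguish $G$ and $H$, then $\CX(G)=\CX(H)$ for all $s\le k$ and all $\ell$.
\end{theorem}

\begin{proof}
For $s=1$ the feature matrix is constant, so let $k\ge2$. Fix a winning strategy for Duplicator. Let Spoiler follow a random walk in $G$, placing pair $i\bmod(k+1)$ on $w_i$ in round $i$, and let $w_i'=f_i(w_i)$ be the answer. The bijection $f_i$ depends only on $w_0,\dots,w_{i-1}$. Since it must be safe for every choice of Spoiler, it maps the neighbors of $w_{i-1}$ onto those of $w'_{i-1}$, and it maps $w_{i-2}$ to $w'_{i-2}$. Thus $(w'_i)$ is a random walk in $H$ with the same strategy. Any $k+1$ consecutive nodes are pebbled simultaneously, so the two feature matrices agree.
\end{proof}

\subsection{Proof of Theorem 1 (1)}

The remaining part of (1) is contained in the following statement.

\begin{theorem}\label{thm:linear}
For every $k\ge1$ there are connected graphs $G,H$ of maximum degree $3$ and order $O(k)$ that $k$-WL does not distinguish, and a filter of size polynomial in $k$ with $s=\ell=O(k)$, such that the following holds. The filter outputs $0$ on every walk in $G$, and it outputs $1$ on a random walk in $H$ with probability at least $1-2^{-k}$.
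\end{theorem}

We start from a linear system that is locally consistent but far from solvable. Such systems are well known; Appendix~\ref{app} proves the version that we need.

\begin{lemma}\label{lem:system}
There are constants $\alpha\in(0,1)$ and $\Delta$ such that for all large $t$ there is a system over $\F$ with $t$ variables and at most $8t$ equations, each containing exactly three variables, with these properties.
\begin{enumerate}
\item[(a)] Every variable occurs in at most $\Delta$ equations.
\item[(b)] Every assignment violates at least $t$ equations.
\item[(c)] For every set $S$ of at most $\alpha t$ equations, the sum $A_S$ of their left-hand sides contains at least $|S|/2$ variables.
\end{enumerate}
\end{lemma}

Choose a sufficiently large multiple $t=O(k)$ of $3$ with $\alpha t\ge12(k+1)$. Take such a system, and let $b$ be its right-hand side. We also fix a cubic graph $\Gamma$ with $t$ edges such that, for an absolute constant $c_0>0$ and every real function $f$ on $V(\Gamma)$ with mean $\bar f$,
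\begin{equation}\label{eq:exp}
\sum_{zz'\in E(\Gamma)}(f(z)-f(z'))^2\ge c_0\sum_{z}(f(z)-\bar f)^2 .
\end{equation}
Cubic graphs with this property exist for all large even orders \citep{friedman}. Identify the edges of $\Gamma$ with the variables.

We extend $\Gamma$ to a cubic graph, the \emph{skeleton}, whose edges have types $4,5,6,7$.
\begin{itemize}
\item For each variable $x$ that occurs in the system, subdivide the edge $x$ and join the subdividing node to a new node $p_x$. All edges so far have type $4$.
\item For each such $x$, add two copies $T_{x,0},T_{x,1}$ of a rooted tree in which every inner node has two children and whose leaves are indexed by the equations containing $x$. Join both roots to $p_x$ by edges of type $5$. Tree edges have type $6$.
\item For each equation $q$ and each of the four assignments $a$ to its variables that satisfy it, add a node $(q,a)$. For each variable $x$ of $q$, join it to the leaf $q$ of $T_{x,a(x)}$ by an edge of type $7$.
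\end{itemize}
Replace each edge of type $i$ by a path of length $i$, called a \emph{thread}. The result is $H$. The graph $G$ is built in the same way with right-hand side $0$. Both graphs are connected and have the same order $\Theta(t)$, and all their degrees are $2$ or $3$.

We partition the nodes of each graph into \emph{blocks} $B$, each with a set $X(B)$ of variables. The block of a variable $x$ consists of its two trees and the interiors of its threads of types $5$ and $6$, and has $X(B)=\{x\}$. The block of an equation $q$ consists of the nodes $(q,a)$ and the interiors of their threads, and $X(B)$ is the set of variables of $q$. All remaining nodes form one block with $X(B)=\emptyset$.

\begin{lemma}\label{lem:wl}
$k$-WL does not distinguish $G$ and $H$.
\end{lemma}

\begin{proof}
For a set $X$ of at most $\alpha t/4$ variables, let $\mathcal S_X$ consist of all sets $S$ of at most $\alpha t/2$ equations such that $A_S$ contains only variables from $X$. If $S,S'\in\mathcal S_X$, then (c) gives $|S\triangle S'|\le2|X|\le\alpha t/2$. So $\mathcal S_X$ is a vector space over $\F$, and by (c) the map $S\mapsto A_S$ is injective on it. Hence $A_S\mapsto\sum_{q\in S}b_q$ is a well-defined linear functional on $U_X=\{A_S:S\in\mathcal S_X\}\subseteq\F^X$.

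Call an assignment $\xi$ to $X$ \emph{good} if, viewed as a functional on $\F^X$, it extends this functional. A good assignment satisfies every equation whose variables lie in $X$. The empty assignment is good, and restrictions of good assignments are good. If $X\subseteq X'$ and $|X'|\le\alpha t/4$, then $U_{X'}\cap\F^X=U_X$. A good $\xi$ therefore agrees with the functional on $U_{X'}$ wherever both are defined, so it has a good extension to $X'$.

A good assignment $\xi$ that is defined on $X(B)$ gives a bijection $\varphi_{B,\xi}$ from the block $B$ of $G$ to the block $B$ of $H$. It sends $T_{x,i}$ to $T_{x,i+\xi(x)}$ and $(q,a)$ to $(q,a+\xi)$, it is extended along the threads, and it is the identity on the last block. By construction, two such maps with the same $\xi$ preserve adjacency and non-adjacency within and between their blocks.

Duplicator maintains a good assignment $\xi$ to the variables of the pebbled blocks, such that all pebbles are matched by the maps $\varphi_{B,\xi}$. When a pair is picked up, she restricts $\xi$. For each block $B$ she then chooses a good extension $\xi_B$ that covers $X(B)$, and she plays the union of the maps $\varphi_{B,\xi_B}$. Each extension involves at most $3(k+1)\le\alpha t/4$ variables, so she can continue forever.
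\end{proof}

\begin{lemma}\label{lem:test}
There are a constant $\delta>0$ and a polynomial-time test that outputs $0$ on every induced subgraph of $G$, and $1$ on every induced subgraph of $H$ that omits fewer than $\delta t$ nodes.
\end{lemma}

\begin{proof}
Let $F$ be the input. For $4\le i\le7$, an \emph{$i$-link} is a path of length $i$ between two nodes of degree $3$ in $F$. Such a path is a concatenation of threads, and two threads have total length at least $8$. So every $i$-link is a thread of type $i$.

Introduce an unknown $y_v\in\F$ for every node $v$ of degree $3$ in $F$, and impose
\begin{itemize}
\item $y_v+y_w=1$ whenever two $5$-links lead from a common node to $v$ and $w$;
\item $y_v=y_w$ whenever a $6$-link joins $v$ and $w$;
\item $y_u+y_v+y_w=0$ whenever three $7$-links lead from a common node to $u$, $v$, and $w$.
\end{itemize}
The test outputs $1$ if these constraints are unsolvable. For $F\subseteq G$, setting $y_v=i$ on $T_{x,i}$ solves them.

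Now let $F\subseteq H$. Call an equation \emph{seen} if $F$ contains all nodes within distance $2$ of its block and of the blocks of its variables. By (a), each omitted node prevents only $O(1)$ equations from being seen. For small $\delta$, fewer than $t$ equations are therefore unseen. Suppose that $y$ is a solution. For each variable $x$ of a seen equation, the first two kinds of constraints give a value $\xi(x)$ such that $y=\xi(x)+i$ on $T_{x,i}$. For a seen equation $q$, the constraint at $(q,a)$ gives $\sum_{x\in q}\xi(x)=\sum_{x\in q}a(x)=b_q$. So $\xi$ satisfies all seen equations, contradicting (b).
\end{proof}

\begin{lemma}\label{lem:most}
There is a constant $C$ such that a random walk of length $\ell\ge Ct$ in $H$ misses $\delta t$ or more nodes with probability at most $2^{-t}$.
\end{lemma}

\begin{proof}
Let $M=\Theta(t)$ be the number of arcs. Let $\Lambda$ be the undirected graph on the arcs that joins $(u,v)$ to $(v,w)$ whenever $w\ne u$. It has maximum degree $4$, and each of its edges is a transition of probability at least $1/3$ under both strategies.

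The six arcs at a node of degree $3$ form a cycle in $\Lambda$, and the arcs along a thread form two paths. Every node of $H$ is within bounded distance of $V(\Gamma)$. Hence, if we fix an arc $\iota(z)$ at each $z\in V(\Gamma)$, there are $\Lambda$-paths of bounded length from $\iota(z)$ to $\iota(z')$ for each $zz'\in E(\Gamma)$, and from each arc to some $\iota(z)$. Since the degree is bounded, each vertex of $\Lambda$ lies on $O(1)$ of these paths.

Let $f$ be a real function on the arcs, and let $\mu$ be the mean of $f\circ\iota$. Cauchy--Schwarz along the paths, together with \eqref{eq:exp}, gives
\[
\sum_a(f(a)-\mu)^2\le O(1)\sum_{ab\in E(\Lambda)}(f(a)-f(b))^2\le O(1)\,\langle f,(I-P)f\rangle .
\]
The last step uses $\langle f,(I-P)f\rangle=\frac12\sum_{a,b}P(a,b)(f(a)-f(b))^2$, which holds because $P$ is doubly stochastic.

Fix a set $U$ of at least $\delta t$ nodes, and let $Q$ be the restriction of $P$ to the arcs that do not end in $U$. If $f$ vanishes on the arcs ending in $U$, then $\delta t\mu^2\le\sum_a(f(a)-\mu)^2$, and hence $\|f\|^2=O(1)\sum_a(f(a)-\mu)^2$. Thus there is a constant $\gamma\in(0,1)$, independent of $U$ and $t$, such that
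\[
\langle f,Qf\rangle\le(1-\gamma)\|f\|^2\qquad\text{for all real }f .
\]
By the Perron--Frobenius theorem, $Q$ has spectral radius at most $1-\gamma$. With $\tau=1+\gamma/2$, the series $f=\sum_{i\ge0}\tau^iQ^i\mathbf 1$ therefore converges, and
\[
\langle f,\mathbf 1\rangle=\langle f,(I-\tau Q)f\rangle\ge\frac\gamma2\|f\|^2\ge\frac{\gamma}{2M}\langle f,\mathbf 1\rangle^2 .
\]
All terms of the series are nonnegative, so $\langle\mathbf 1,Q^{\ell-1}\mathbf 1\rangle\le(2M/\gamma)\tau^{1-\ell}$. Each arc is the first arc of the walk with probability at most $3/M$. The walk thus avoids $U$ with probability at most $(6/\gamma)\tau^{1-\ell}$. A union bound over the $2^{O(t)}$ sets $U$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $s=\ell=2\lceil Ct\rceil$. The filter recovers the visited subgraph from the feature matrix and applies the test of Lemma~\ref{lem:test}. This takes polynomial time. It can therefore be done by a Boolean circuit of polynomial size, and hence by a ReLU network of polynomial size. Since $t\ge k$, Lemmas~\ref{lem:wl}--\ref{lem:most} give the theorem.
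\end{proof}

\subsection{Proof of Theorem 1 (2)}

We hide a parity among $N$ marks that all lie close to a common core. Color refinement collects the marks in parallel. A walk has to return to the core quickly from all but two of them, and we make each such return unlikely. This gives the following quantitative result.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For all integers $d,g\ge0$ and $L\ge2$, and with $N=3\cdot2^d$, there are connected graphs $G,H$ of maximum degree $3$ and equal order $\Theta(NL2^g)$ such that:
\begin{enumerate}
\item[(a)] $1$-WL distinguishes $G$ and $H$ in $L+3d+3$ rounds.
\item[(b)] $\CX(G)=\CX(H)$ for all $s<L$ and all $\ell$.
\item[(c)] For all $s,\ell\ge1$,
\[
\TV(\CX(G),\CX(H))\le\ell\cdot3^N\exp\!\Big(-cN\min\Big\{L,\frac{L^22^g}{s}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

Take the tree with center $o$ in which all inner nodes have degree $3$ and all leaves are at distance $d+1$ from $o$. Let $Z$ be the set of its $N$ leaf edges.

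The \emph{core} consists of Cai--F\"urer--Immerman gadgets on this tree. For every inner node $q$ it has the nodes $(q,x,i)$, where $x$ is an edge at $q$ and $i\in\F$. It also has four \emph{assignment nodes} $(q,a)$, where $a$ assigns values with sum $0$ to the three edges at $q$. We join $(q,a)$ to $(q,x,a(x))$ for each edge $x$ at $q$. If $x=qq'$ joins two inner nodes, we also join $(q,x,i)$ to $(q',x,i)$.

For each $x\in Z$ and $i\in\F$ we attach a \emph{tail} $(x,i)$ to the core node $u_0=(q,x,i)$. It has new nodes $u_1,\dots,u_L$, which together with $u_0$ form a path called the \emph{spine}. The node $u_L$ is the \emph{tip}. Each of $u_1,\dots,u_{L-1}$ is joined to the root of its own complete binary tree with $2^g$ leaves, called a \emph{tooth}.

Every $\beta\in\F^Z$ of even weight extends to a labeling of all tree edges that sums to $0$ at each inner node: label an edge by the sum of $\beta$ over the leaf edges below it. Adding this labeling to all values gives an automorphism $\pi_\beta$ of the graph built so far. It maps tail $(x,i)$ to tail $(x,i+\beta(x))$.

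Finally, for $\lambda\in\F^Z$, we obtain $G_\lambda$ by adding a pendant path, the \emph{mark}, at each tip. The mark of tail $(x,i)$ has length $1$ if $i=\lambda(x)$, and length $2$ otherwise. We count it as part of the tail. Let $G=G_0$, and let $H=G_\lambda$ for a fixed $\lambda$ of odd weight.

\begin{lemma}\label{lem:rounds}
$1$-WL distinguishes $G$ and $H$ in $L+3d+3$ rounds.
\end{lemma}

\begin{proof}
The tips are exactly the nodes of degree $2$ that have a neighbor of degree $3$. So the colors after two rounds identify the tips and the lengths of their marks.

Let the \emph{height} of a node be its distance to the nearest tip. Assignment nodes have heights $L+1,L+4,\dots,h$, where $h=L+1+3d$ is attained at $o$. Let $Y_0$ be the set of tips whose mark has length $1$. For $1\le j\le h$, let $Y_j$ be the set of nodes of height $j$ with at least $\kappa_j$ neighbors in $Y_{j-1}$. Here $\kappa_h=3$, we put $\kappa_j=2$ at the other heights of assignment nodes, and $\kappa_j=1$ otherwise. By induction, the color of a node after $j+2$ rounds determines whether it has height $j$ and whether it lies in $Y_j$.

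Only the nodes $(o,a)$ have three neighbors of smaller height, and a path of decreasing height from such a node never enters a tooth or a mark. Unrolling the definition, we see that $Y_h\ne\emptyset$ in $G_\lambda$ if and only if one can select an assignment at each inner node so that adjacent assignments agree and each leaf edge $x$ receives $\lambda(x)$. In $G$, the zero assignments are such a selection. In $H$ there is none, since summing over the inner nodes would show that $\lambda$ has even weight.
\end{proof}

Let $p$ be the supremum, over all histories ending at a tip, of the probability that the walk reaches the core within the next $s$ steps.

\begin{lemma}\label{lem:couple}
$\TV(\CX(G),\CX(H))\le\ell\,p^{N-2}$.
\end{lemma}

\begin{proof}
We may assume $s\ge2$. A time $b$ is a \emph{break} of the walk $W$ if $w_b$ is a tip and none of $w_b,\dots,w_{\min\{b+s,\ell\}}$ lies in the core. Cut $W$ at all breaks into \emph{stretches}, where consecutive stretches share their endpoint. A stretch \emph{inspects} $x\in Z$ if it contains a tip or a mark node of one of the two tails of $x$. It is \emph{complete} if it inspects all of $Z$.

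Let $W$ be a walk in $G$ with no complete stretch. For each stretch, let $x^*$ be the first element of $Z$, in a fixed order, that the stretch does not inspect. Obtain $\beta$ from $\lambda$ by flipping the entry $x^*$. Then $\beta$ has even weight, and $\pi_\beta$ extends to an isomorphism between the graphs obtained from $G$ and $H$ by deleting the two marks of $x^*$. Apply this isomorphism to the stretch.

All stretches that inspect $x$ map the tails of $x$ in the same way, namely $(x,i)$ to $(x,i+\lambda(x))$. The images therefore fit together at the breaks and form a walk $W'$ in $H$. The walks $W$ and $W'$ have the same breaks, and corresponding stretches inspect the same elements of $Z$. So the construction can be inverted, and $W\mapsto W'$ is a bijection between the walks without a complete stretch in the two graphs.

We claim that every segment $w_i,\dots,w_j$ with $j\le i+s$ is mapped by a single one of these isomorphisms. This is clear if it contains no break. Otherwise, let $b$ be its first break. Then $w_b,\dots,w_j$ lie in one tail. Every stretch that meets the time interval $[b,j]$ contains a break from this interval, and hence the tip of that tail. All these stretches map the tail in the same way. The isomorphism of a stretch containing the times $i,\dots,b$ thus maps the whole segment, as claimed.

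It follows that $W$ and $W'$ have the same feature matrix and backtrack at the same times. Corresponding nodes have equal degrees, and the graphs have equal order. So $W$ and $W'$ have the same probability under either strategy. The total variation distance is therefore at most the probability of a complete stretch in $G$.

Fix a time $i<\ell$. Let $\sigma_1<\sigma_2<\cdots$ be the times, from $i$ on, at which the walk is at a tip of an element of $Z$ whose tips it has not yet visited since time $i$. If a complete stretch starts at time $i$, then $\sigma_2,\dots,\sigma_{N-1}$ lie in its interior and are not breaks. So after each of these $N-2$ stopping times, the walk reaches the core within $s$ steps. Each of these events is decided before the next stopping time, because the walk must pass through the core to change tails. Each has conditional probability at most $p$. A union bound over $i$ gives the lemma.
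\end{proof}

\begin{lemma}\label{lem:return}
$p\le3\exp(-c_1\min\{L,L^22^g/s\})$ for an absolute constant $c_1>0$.
\end{lemma}

\begin{proof}
Start at a tip, and call a step along a spine edge a \emph{move}. Put $j=\max\{L,\lceil96s/2^g\rceil\}$. We show that $j$ moves are unlikely to reach the core, and that they are likely to take more than $s$ steps.

After a move to one of $u_1,\dots,u_{L-1}$, the next move has the same direction with probability $1/2$ for uniform walks and $3/4$ for non-backtracking walks. A move from the tip always leads to $u_{L-1}$. Until the core is reached, the distance from the tip after $i$ moves therefore evolves as $|S_i|$, where $S$ is a walk on $\mathbb Z$ with $S_0=0$ that repeats its previous step with the stated probability.

Let $\theta=0$ for uniform walks and $\theta=1$ for non-backtracking walks. Then $S_i+\theta(S_i-S_{i-1})$, for $i\ge1$, is a martingale with increments bounded by $3$. Its absolute value is $1+\theta$ initially, and $L+\theta$ when $|S_i|$ first equals $L$. By the maximal form of Azuma's inequality, the core is reached within $j$ moves with probability at most $2\exp(-(L-1)^2/(18j))$.

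After a move to one of $u_1,\dots,u_{L-1}$, the walk enters the tooth with probability at least $1/3$. It then reaches a leaf before leaving the tooth with probability at least $1/2$. From a leaf, it leaves the tooth before its next visit to a leaf with probability at most $2^{-g}$. Indeed, for uniform walks the gambler's ruin formula gives the values $2^g/(2^{g+1}-1)$ and $1/(2^{g+1}-1)$ for the last two probabilities, and for non-backtracking walks they are $1$ and $2^{-g}$. So with conditional probability at least $1/12$, the move is followed by a \emph{delay} of more than $2^g/2$ steps in the tooth.

If the first $j$ moves do not reach the core, then at least $j/2$ of them end at a node with a tooth. By Chernoff's bound, the probability that this happens and causes fewer than $j/48$ delays is at most $\exp(-j/192)$. With $j/48$ or more delays, more than $j2^g/96\ge s$ steps pass before the core is reached. Since $j\ge L\ge2$, we obtain
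\[
p\le2e^{-(L-1)^2/(18j)}+e^{-j/192}\le3e^{-L^2/(192j)} .
\]
The lemma follows because $j\le\max\{L,192s/2^g\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (a) is Lemma~\ref{lem:rounds}. If $s<L$, then $p=0$, and Lemma~\ref{lem:couple} gives (b). Part (c) follows from Lemmas~\ref{lem:couple} and~\ref{lem:return}, since $N-2\ge N/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
Let $n$ be large, and put $L=\lfloor r/2\rfloor$. Let $d\ge0$ be minimal with $2^d\ge(\log n)/\sqrt L$. Then $3d+3\le3\log\log n+6\le r/2$, so $r$ rounds suffice in Theorem~\ref{thm:lower}\,(a). Moreover, $N=O(\log n)$ and $NL=O(L+\sqrt L\log n)=O(n)$. Let $g\ge0$ be minimal with $NL2^g\ge n$. The graphs then have order $\Theta(n)$, and
\begin{equation}\label{eq:final}
\TV(\CX(G),\CX(H))\le\ell\cdot n^{O(1)}\exp\big(-c\min\{NL,\,nL/s\}\big).
\end{equation}
We have $NL\ge\sqrt L\log n=\omega(\log n)$. For $s=o(nr/\log n)$ we also have $nL/s=\omega(\log n)$. So the distance is $n^{-\omega(1)}$ for every polynomial $\ell$. The assertion on small windows is Theorem~\ref{thm:lower}\,(b).
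\end{proof}

For $r=n$, inequality \eqref{eq:final} also shows that windows of size $O(n)$ fail even with $2^{o(n)}$ walks of length $2^{o(n)}$.

\subsection{Proof of Theorem 1 (3)}

It suffices to show that the feature distributions are at distance $n^{-O(1)}$. Part (b) below can be viewed as a quantitative form, for degree $3$, of the local reconstruction principle of \citet{micali}.

\begin{theorem}\label{thm:upper}
Let $G,H$ have order $n$ and maximum degree at most $3$, and suppose that $1$-WL distinguishes them in $r\ge1$ rounds.
\begin{enumerate}
\item[(a)] There are $s=O(nr\log n)$ and $\ell=O(nr\log^2n)$ with $\TV(\CX(G),\CX(H))\ge1/(16n^2)$.
\item[(b)] For uniform walks with $s=\ell=36\cdot2^r$, we have $\TV(\CX(G),\CX(H))\ge2^{-O(2^r)}/n$.
\end{enumerate}
\end{theorem}

An \emph{excursion} from an arc $a$ is the part of a walk between two consecutive traversals of $a$.

\begin{lemma}\label{lem:exc}
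In a graph of order $n$ and maximum degree at most $3$, an excursion from an arc $a$ has expected length at most $3n$. It visits any given node within distance $r$ of the first node of $a$ with probability $\Omega(1/r)$.
\end{lemma}

\begin{proof}
Consider the component of $a$, and let it have $M\le3n$ arcs. For a non-backtracking walk on a cycle both claims are immediate, so we exclude this case. Since $P$ is doubly stochastic, each communicating class $K$ is closed and has the uniform stationary distribution. We use three standard facts about finite Markov chains \citep[Chapter~2]{af}. The mean return time is $|K|$, which gives the first claim. Commute times satisfy the triangle inequality. Finally, the commute time of distinct $b,b'\in K$ equals $|K|$ divided by the probability that an excursion from $b$ visits $b'$. In particular, it is at most $3M$ if $P(b,b')>0$.

We show that any two arcs at a common node $v$ have commute time $O(M)$. Ignoring directions, the transitions through $v$ connect these at most six arcs, unless $v$ has degree $2$ and the walk is non-backtracking. In that case it is enough to bound the expected time from an arbitrary arc $b$ to its reverse. From $b$, at most $M$ forced steps lead to an arc $b'$ that ends at a node of degree $1$ or $3$. By the previous case, the walk traverses the reverse of $b'$ after $O(M)$ expected steps. From there it is forced to the reverse of $b$.

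Hence the chain is irreducible on the component, and the commute time between $a$ and any arc at the given node is $O(Mr)$. The third fact now gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Let $\chi$ be a color after $r$ rounds whose relative frequencies $f_G$ and $f_H$ differ, so that $|f_G-f_H|\ge1/n$. Let $a$ be the first arc of the walk, and imagine the walk continued forever. Group the excursions from $a$ into \emph{trials} of $R$ excursions each. Given $a$, the trials are independent and identically distributed. By Lemma~\ref{lem:exc}, we can choose $R=O(r\log n)$ so that a trial visits all nodes within distance $r$ of $w_0$, except with probability at most $1/(32n^2)$. Call a trial \emph{short} if it takes at most $6nR$ steps. By Markov's inequality, this has probability $q(a)\ge1/2$.

Put $s=6nR+2$, $J=\lceil\log(2n)\rceil$, and $\ell=Js$. For $1\le j\le J$, let $E_j$ be the event that the first $j$ trials are short and that $w_0$ gets color $\chi$ in the subgraph induced by the first trial. A short trial fits into a window together with both of its bounding traversals of $a$. So the feature matrix determines whether $E_j$ occurs. If the first trial covers the ball of radius $r$ around $w_0$, then the computed color is the true color of $w_0$. Thus $\Pr(E_j)$ is within $1/(32n^2)$ of
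\[
\mu_j=\mathbb E\big[\mathbf 1[w_0\text{ has color }\chi]\cdot q(a)^j\big].
\]
The unknown weights $q(a)$ can be removed by a linear combination:
\[
\sum_{j=1}^J(-1)^{j+1}\binom Jj\mu_j=\mathbb E\big[\mathbf 1[w_0\text{ has color }\chi]\cdot\big(1-(1-q(a))^J\big)\big].
\]
In $G$ this number lies in $[f_G-\frac1{2n},f_G]$, and in $H$ it lies in $[f_H-\frac1{2n},f_H]$. The two values differ by at least $1/(2n)$. Since $2^J\le4n$, some $\mu_j$ differs by at least $1/(8n^2)$ between the graphs. Then $\Pr(E_j)$ differs by at least $1/(16n^2)$.

\medskip
(b) Among the unfolding trees of depth at most $r$ that occur a different number of times in $G$ and $H$, let $T$ have the most nodes. It has fewer than $3\cdot2^r$ edges. Let $\Phi(G)$ be the set of homomorphisms from $T$ to $G$ that are injective on the neighborhood of every node. Those that send the root to $v$ correspond to the root-preserving embeddings of $T$ into $T_v$. Such embeddings exist only if $T_v$ is isomorphic to $T$ or has more nodes. The choice of $T$ therefore implies $|\Phi(G)|\ne|\Phi(H)|$.

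For each $j\in\{1,\dots,6\}^{E(T)}$, fix a closed walk in $T$ that traverses every edge $e$ exactly $j_e$ times in each direction. Its length is at most $\ell$. Let $E_j$ be the event that the random walk begins with the image of this walk under some $\varphi\in\Phi(G)$. This event depends only on the equalities among the nodes of the random walk, and in the same way for both graphs. For $e=xy$, put $z_e(\varphi)=1/(\deg\varphi(x)\deg\varphi(y))$. Then
\[
\Pr\nolimits_G(E_j)=\frac1n\sum_{\varphi\in\Phi(G)}\ \prod_{e\in E(T)}z_e(\varphi)^{j_e}.
\]
The polynomial $1-\prod_{i\in\{1,2,3,4,6,9\}}(1-iz)=\sum_{i=1}^6\rho_iz^i$ equals $1$ at every possible value of $z_e(\varphi)$. Hence
\[
\frac{|\Phi(G)|}{n}=\sum_j\Big(\prod_e\rho_{j_e}\Big)\Pr\nolimits_G(E_j),
\]
and likewise for $H$. The left-hand sides differ by at least $1/n$, and the absolute values of the coefficients sum to $(\sum_i|\rho_i|)^{|E(T)|}=2^{O(2^r)}$. So the probability of some $E_j$ differs by at least $2^{-O(2^r)}/n$.
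\end{proof}

\section{Conclusion}

The two halves of the incomparability between \crawl{} and the Weisfeiler Leman hierarchy occur at very different scales. A window of size $\Theta(k)$ is necessary and sufficient to detect something that $k$-WL misses. Detecting everything that a GNN with $r\ge7\log\log n$ layers detects requires a window of size about $nr$, and polynomially long walks do not make up for a smaller one. This supports combining walk layers with even a few message passing layers.

Our bounds in the second direction are a factor $O(\log^2n)$ apart, and we have not located the transition between depths $\log\log n$ and $7\log\log n$. It would also be interesting to know which lower bounds survive when walks are pooled into nodes by networks of bounded size and precision.

\appendix
\section{Additional Proof Details}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
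Choose $8t$ equations independently, each with a uniformly random set of three variables and a uniformly random right-hand side.

Let $1\le j\le\alpha t$ and $i=\lfloor7j/4\rfloor$, where $\alpha\le1/2$. The probability that some $j$ equations involve at most $i$ variables is at most
\[
\binom{8t}{j}\binom ti\Big(\frac it\Big)^{3j}\le\Big(\frac{8et}{j}\Big)^je^{7j/4}\Big(\frac{7j}{4t}\Big)^{5j/4}\le(C'\alpha^{1/4})^j
\]
for an absolute constant $C'$. For small $\alpha$, these bounds sum to at most $1/4$. If $j$ equations involve more than $7j/4$ variables, then at least $2\cdot7j/4-3j=j/2$ variables occur in exactly one of them. So (c) holds with probability at least $3/4$.

By Hoeffding's inequality, a fixed assignment violates fewer than $2t$ equations with probability at most $e^{-t}$. With probability at least $1-(2/e)^t$, every assignment therefore violates at least $2t$ equations.

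Given an equation and one of its variables, the expected number of other equations containing that variable is at most $24$. Let $\Delta=2304$. By Markov's inequality, the expected number of equations that contain a variable with more than $\Delta$ occurrences is at most $8t\cdot3\cdot24/\Delta=t/4$. With probability at least $3/4$, there are at most $t$ such equations.

For large $t$, all three events occur together with positive probability. Deleting the at most $t$ equations just described establishes (a) and (b), and it preserves (c).
\end{proof}

\end{document}
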